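# Forgetting Twice: the price of order independence in answer set programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atoms cannot always be forgotten from an answer set program under *strong persistence*, and several ways of forgetting them anyway have been proposed. Call an operator on extended propositional programs *exact* if it always returns a result, and a strongly persistent one whenever there is one. We ask whether an exact operator can use its freedom on the other instances to make the outcome of successive requests independent of their order, up to strong equivalence. If the outcome must also be independent of how the atoms are grouped into requests, such an operator exists if and only if the signature has at most four atoms. If atoms are forgotten one at a time, such an operator always exists, and it can even preserve answer sets. However, from fifteen atoms on, it must give inequivalent results for some strongly equivalent inputs. We also determine, up to a linear factor, how much information such an operator has to keep in a program.

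## 1 Introduction

Gonçalves, Knorr, Leite and Woltran (2017b) asked what to do when atoms must be removed from an answer set program, although no result satisfies *strong persistence* (Knorr and Alferes 2014). Their motivation was a court order or a request to erase private data. Such requests rarely come alone. The program returned today is the one from which we have to forget tomorrow, and the final outcome should not depend on who asked first.

The instances without a strongly persistent result are those that satisfy a criterion Ω (Gonçalves et al. 2016). For these, Gonçalves et al. (2017b) offer three classes of operators, $\mathsf F_{\sf SP}$, $\mathsf F_{\sf R}$ and $\mathsf F_{\sf M}$. The last was designed to share a virtue of the first: whenever Ω fails, it returns the strongly persistent result. We call this *exactness*.

Invariance under the order of forgetting was introduced by Gonçalves et al. (2017a) and examined for the existing operators (see also Gonçalves et al. 2023). It is known that a set of atoms may be forgettable under strong persistence although it cannot be forgotten in strongly persistent single steps, and that iteration works under the weaker *uniform persistence* (Gonçalves et al. 2019). The difficulty can also be avoided by leaving the language of programs, as with forks (Aguado et al. 2019).

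An imperfect step need not do lasting harm, though. On instances satisfying Ω, an exact operator may return any program, and a well-chosen one can undo the error later (Example 1). This leads to a question that, to our knowledge, has not been considered:

> *Is there any way at all to forget when Ω holds that makes an exact operator independent of the order of the requests?*

We answer it in three steps.

*First*, we give a program with five atoms from which one atom cannot be forgotten without lasting harm. Whichever program is returned, some second request can be served perfectly and still yields the wrong result, although serving both requests together would have been possible. Hence no exact operator is independent of order and grouping. No further property is assumed.

*Second*, we drop the independence of grouping and forget one atom at a time. We show that, on signatures with at least fifteen atoms, no exact and order-independent operator preserves strong equivalence. The reason is a lack of space. Up to strong equivalence, a program over $n$ atoms holds at most $3^n$ bits, whereas the answers to future requests can carry on the order of $4^n/n$ bits.

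*Third*, we show that these results are sharp in two respects. With at most four atoms, independence of both order and grouping is achievable. On every signature, there is an exact operator that preserves answer sets and is independent of the order of single atoms. It works by storing the answers to future requests in tautological rules.

After some background, we devote one section to each step and then conclude.

## 2 Exact Forgetting in ASP

In this section, we fix notation and put criterion Ω into a form suited to repeated use.

**Logic programs.** Let $\mathcal A$ be a finite set of atoms. A *program* is a set of rules
$$A\leftarrow B,\ \mathit{not}\,C,\ \mathit{not}\,\mathit{not}\,D$$
with $A,B,C,D\subseteq\mathcal A$, where the head $A$ is read disjunctively. The atoms of $P$ are $\mathcal A(P)$, and $P$ is *over* $U$ if $\mathcal A(P)\subseteq U$. The reduct $P^Y$ contains $A\leftarrow B$ for each rule with $C\cap Y=\emptyset$ and $D\subseteq Y$.

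A pair $\langle X,Y\rangle$ with $X\subseteq Y$ is an *HT-model* of $P$ if $Y\models P$ and $X\models P^Y$. A model $Y$ is an *answer set* if there is no HT-model $\langle X,Y\rangle$ with $X\subsetneq Y$. We write $\mathcal{AS}(P)$ for the set of answer sets and put $\mathcal{AS}(P)_K=\{Y\cap K\mid Y\in\mathcal{AS}(P)\}$. Two programs are *strongly equivalent*, written $P\equiv Q$, iff they have the same HT-models (Lifschitz et al. 2001). Over $n$ atoms there are thus at most $2^{3^n}$ programs up to $\equiv$. We abbreviate sets such as $\{a,b\}$ by $ab$.

For a program $P$ over $U$, we only consider models $Y\subseteq U$. A *gap* of a model $Y$ is a non-empty $D\subseteq Y$ such that $\langle Y\setminus D,Y\rangle$ is an HT-model. Gaps are essentially unfounded sets (Leone et al. 1997). Models and gaps determine $P$ up to $\equiv$, and the answer sets are the models without gaps.

Models and gaps can be prescribed freely, by a variant of the countermodel construction of Cabalar and Ferraris (2007):

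- for each $Y\subseteq U$ that is not to be a model, take $\bot\leftarrow Y,\mathit{not}\,(U\setminus Y)$;
- for each model $Y$ and each non-empty $D\subseteq Y$ that is not to be a gap, take $D\leftarrow Y\setminus D,\ \mathit{not}\,(U\setminus Y),\ \mathit{not}\,\mathit{not}\,Y$.

We call the resulting program *canonical*. None of its rules has an atom in both head and positive body.

**Forgetting.** A *forgetting operator* $\mathsf f$ maps every program $P$ and every $V\subseteq\mathcal A$ to a program $\mathsf f(P,V)$ over $\mathcal A(P)\setminus V$. Since no request may be refused, our operators are total. A program $Q$ over $\mathcal A\setminus V$ is a *correct result* for $\langle P,V\rangle$ if it is strongly persistent, that is,
$$\mathcal{AS}(Q\cup R)=\mathcal{AS}(P\cup R)_{\mathcal A\setminus V}\quad\text{for all programs $R$ over }\mathcal A\setminus V .$$
We consider the following properties, each quantified over all programs and sets of atoms.

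- **(EX)** *Exactness*: $\mathsf f(P,V)$ is a correct result for $\langle P,V\rangle$ whenever there is one.
- **(SE)** *Strong Equivalence*: $P\equiv P'$ implies $\mathsf f(P,V)\equiv\mathsf f(P',V)$.
- **(CP)** *Consequence Persistence*: $\mathcal{AS}(\mathsf f(P,V))=\mathcal{AS}(P)_{\mathcal A\setminus V}$.
- **(PI)** *Permutation Invariance*: $\mathsf f(\cdots\mathsf f(P,V_1)\cdots,V_k)\equiv\mathsf f(P,V_1\cup\dots\cup V_k)$ for pairwise disjoint $V_1,\dots,V_k$.
- **(OI)** *Order Independence*: up to $\equiv$, the program $\mathsf f(\cdots\mathsf f(P,\{x_1\})\cdots,\{x_k\})$ does not depend on the order of the distinct atoms $x_1,\dots,x_k$.

Clearly, **(PI)** implies **(OI)**.

**Criterion Ω.** It is convenient to name the atoms that are kept rather than those that are forgotten.

**Definition 1.** Let $P$ be a program over $U$ and $Z\subseteq K\subseteq U$. A *witness for $Z$ in $K$* is a model $Y$ of $P$ such that $Y\cap K=Z$ and every gap of $Y$ meets $K$. Its *trace* is $\{D\cap K\mid D\text{ is a gap of }Y\}$.

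We say that $P|K$ *exists* if every $Z\subseteq K$ that has a witness has a least trace with respect to inclusion. In that case, $P|K$ is the canonical program over $K$ whose models are the sets with a witness, the gaps of each being the members of its least trace.

In the notation of Gonçalves et al. (2017b), with $V=U\setminus K$, the witnesses for $Z$ are the sets $Z\cup A$ with $A\in Rel^Z_{\langle P,V\rangle}$. The trace of $Z\cup A$ is $\{Z\setminus X\mid X\in R^{Z,A}_{\langle P,V\rangle},\,X\neq Z\}$. Hence $P|K$ exists iff $\langle P,V\rangle$ does not satisfy Ω, and the known characterization reads as follows.

**Proposition 1** (Gonçalves et al. 2016)**.** *Let $P$ be a program over $U$, $V\subseteq\mathcal A$ and $K=U\setminus V$. Then $\langle P,V\rangle$ has a correct result iff $P|K$ exists. In that case, the correct results are the programs over $\mathcal A\setminus V$ that are strongly equivalent to $P|K$.*

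In all three classes of Gonçalves et al. (2017b), the models of the result are the sets with a witness. As gaps, $\mathsf F_{\sf SP}$ takes the intersection of the traces and $\mathsf F_{\sf R}$ their union. The class $\mathsf F_{\sf M}$ takes the least trace if there is one, and the union otherwise. Its operators satisfy **(EX)** and **(CP)**.

**Lemma 1.** *Let $P$ be a program over $U$ and $Z\subseteq K\subseteq L\subseteq U$.*

1. *If $|Z|\le1$ or $Z\in\mathcal{AS}(P)_K$, then $Z$ has either no witness in $K$ or a least trace.*
2. *Suppose that $P|L$ exists. Then $P|K$ exists iff $(P|L)|K$ exists, and in that case they coincide.*

*Proof.* (1) If $|Z|\le 1$, every trace is $\emptyset$ or $\{Z\}$. An answer set is a witness with empty trace. (2) Since $P|L$ is a correct result for $\langle P,U\setminus L\rangle$, the instances $\langle P,U\setminus K\rangle$ and $\langle P|L,U\setminus K\rangle$ have the same correct results. Apply Proposition 1. ∎

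## 3 On the Limits of Forgetting Twice

We begin with a program on which all three classes depend on the order, but needlessly so.

**Example 1.** Add two constraints to the running example of Gonçalves et al. (2017b):
$$a\leftarrow p\qquad b\leftarrow \mathit{not}\,p\qquad p\leftarrow \mathit{not}\,\mathit{not}\,p\qquad \bot\leftarrow \mathit{not}\,a\qquad\bot\leftarrow \mathit{not}\,b$$
The models are $ab$, with gap $a$, and $abp$, with gap $b$. We can correctly forget $a$ and then $p$, and all three classes do so. The result has the single model $b$, with gap $b$.

If $p$ comes first, then $ab$ has the incomparable traces $\{a\}$ and $\{b\}$. The class $\mathsf F_{\sf SP}$ gives $ab$ no gaps, so forgetting $a$ next leaves the fact $b$. The classes $\mathsf F_{\sf R}$ and $\mathsf F_{\sf M}$ give it both gaps, so forgetting $a$ next leaves no model. All three are wrong.

Yet we could have returned the two constraints together with $a\leftarrow b$ and $b\leftarrow a$. This program has the single model $ab$, with the single gap $ab$. Forgetting $a$, $b$ or both from it gives the correct overall result.

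Such a repair is not always available. Let $P^*$ consist of the rules
$$a\leftarrow p\qquad b\leftarrow \mathit{not}\,p\qquad c\leftarrow \mathit{not}\,p\qquad p\leftarrow \mathit{not}\,\mathit{not}\,p\qquad d\leftarrow \mathit{not}\,\mathit{not}\,d$$
and, for each $x\in\{a,b,c\}$, the rules $x\leftarrow d$ and $\bot\leftarrow\mathit{not}\,x$. Its models and gaps are as follows.

| model | $abc$ | $abcp$ | $abcd$ | $abcdp$ |
|---|---|---|---|---|
| gaps | $a$ | $b,\ c,\ bc$ | none | none |

An operator could try to escape by returning a program on which the next request satisfies Ω again, so that exactness never binds it. The atom $d$ serves to rule this out.

**Theorem 1.** *Let $L=abcd$. Then $P^*|K$ exists for every $K\subsetneq L$. However, for every program $Q$ over $L$, there is some $K\subsetneq L$ such that $Q|K$ exists and $Q|K\not\equiv P^*|K$.*

*Proof.* Let $K\subsetneq L$. The answer set $abcd$ is a witness for $K$ in $K$. If $d\notin K$, no other subset of $K$ has a witness. If $d\in K$, the only other candidate is $K\setminus\{d\}$. For it, $abc$ is a witness iff $a\in K$, and $abcp$ is one iff $b,c\in K$. These cannot both hold, so $P^*|K$ exists. Moreover:

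- (i) every model of $P^*|K$ contains $K\setminus\{d\}$;
- (ii) for each $x\in L$, the only model of $P^*|\{x\}$ is $\{x\}$, and it is an answer set;
- (iii) in $P^*|acd$, the set $ac$ is a model whose only gap is $a$, and in $P^*|bcd$, the set $bc$ is a model that has $c$ among its gaps.

Suppose that $Q$ is a program over $L$ with $Q|K\equiv P^*|K$ whenever $K\subsetneq L$ and $Q|K$ exists. We show that $Q|K$ exists for more and more sets $K$, until we reach a contradiction. From now on, models, gaps and witnesses refer to $Q$.

*One atom.* By Lemma 1(1), $Q|\{x\}$ exists for each $x\in L$. By (ii), $Q$ has an answer set, and every answer set contains $x$. So $L$ is an answer set of $Q$. By Lemma 1(1) again, a set $Z$ can prevent the existence of $Q|K$ only if $2\le|Z|<|K|$.

*Two atoms.* In particular, $Q|K$ exists when $|K|=2$. This implies:

> (∗) If $Y$ is a model that omits some $y\in\{a,b,c\}$, then each $x\in Y$ lies outside some gap of $Y$.

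Indeed, otherwise $Y$ would be a witness for $\{x\}$ in $\{x,y\}$, contrary to (i).

*Three atoms.* Let $K=\{x,x',y\}$ have three elements, with $y\neq d$, and let $Y$ be a witness for $xx'$ in $K$. By (∗), some gap of $Y$ avoids $x$. This gap meets $K$, so it meets $K$ in $\{x'\}$. Symmetrically, some gap meets $K$ in $\{x\}$. The trace of $Y$ is thus $\{x,x'\}$ or $\{x,x',xx'\}$, and these are comparable. Hence, for $|K|=3$, the only set that can prevent the existence of $Q|K$ is $K\setminus\{d\}$, and only if $d\in K$.

It follows that $Q|abc$ exists. By (i), neither $ac$ nor $bc$ is a model of $Q$, since it would be its own witness in $abc$. So $abc$ is the only possible witness for $ac$ in $acd$, and also for $bc$ in $bcd$. Therefore $Q|acd$ and $Q|bcd$ exist.

By (iii), $abc$ is indeed a witness in both cases. Its trace in $acd$ is $\{a\}$, so none of its gaps contains $c$. Its trace in $bcd$ has the member $c$, so one of its gaps does. This is a contradiction. ∎

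Theorem 1 does not mention an operator, so it applies to all of them.

**Corollary 1.** *Let $|\mathcal A|\ge5$ and let $\mathsf f$ satisfy* **(EX)**. *There is a non-empty $W\subseteq abcd$ such that $\langle P^*,\{p\}\cup W\rangle$ has a correct result, but $\mathsf f(\mathsf f(P^*,\{p\}),W)$ is not one. In particular, $\mathsf f$ violates* **(PI)**.

*Proof.* Apply Theorem 1 to $Q=\mathsf f(P^*,\{p\})$ and let $W=L\setminus K$. By exactness, $\mathsf f(Q,W)\equiv Q|K$ and $\mathsf f(P^*,\{p\}\cup W)\equiv P^*|K$. ∎

With two more atoms, the initial program can be made normal. Replace $p\leftarrow\mathit{not}\,\mathit{not}\,p$ by $p\leftarrow\mathit{not}\,p'$ and $p'\leftarrow\mathit{not}\,p$, and likewise for $d$. Then $P^*$ is a correct result of forgetting $\{p',d'\}$. By Lemma 1(2), the same argument applies with $\{p,p',d'\}$ as the first request.

## 4 Forgetting One Atom at a Time

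The proof of Theorem 1 tests $Q$ with requests for several atoms at once. If only single atoms are requested, these tests are not available, and we need a different argument. We count how much a program has to remember.

Fix a linear order on $\mathcal A$. Let $\mathsf f[P;W]$ be the result of forgetting the atoms of $W$ one by one in this order, and let $\mathsf f[P;W,V]=\mathsf f[\mathsf f[P;W];V]$.

For $m\ge1$ and $z\ge2$, put
$$n=2m+z,\qquad q=\binom nm,\qquad \beta=\binom{n-m}{z}(2^z-z-1),\qquad t=\left\lceil\log_2\binom{n-m}z\right\rceil .$$
Let $U,V\subseteq\mathcal A$ be disjoint, with $|U|=n$ and $|V|=t$. For every $Y\subseteq U$ of size $n-m$, fix an injection $\tau_Y$ from the $z$-element subsets of $Y$ to the subsets of $V$.

**Definition 2.** A *message* $M$ assigns to every pair of disjoint sets $W,Z\subseteq U$ with $|W|=m$ and $|Z|=z$ a family $M(W,Z)$ of non-empty subsets of $Z$ that includes all singletons of $Z$. The program $P_M$ is the canonical program over $U\cup V$ with the following models:

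- every $Y\cup A$ with $Y\subseteq U$, $|Y|>n-m$ and $A\subseteq V$, without gaps;
- for every pair $W,Z$ as above, the set $W\cup Z\cup\tau_{W\cup Z}(Z)$, whose gaps are the members of $M(W,Z)$.

The listed models are distinct because each $\tau_Y$ is injective. A message consists of $q$ independent *blocks* $M(W,\cdot)$, each with $2^\beta$ possible values.

**Lemma 2.** *Let $K\subseteq U\cup V$. If $V\subseteq K$ or $|U\setminus K|=m$, then $P_M|K$ exists. If $K=U\setminus W$ with $W\subseteq U$ and $|W|=m$, then every $z$-element set $Z\subseteq K$ is a model of $P_M|K$ whose set of gaps is $M(W,Z)$.*

*Proof.* Let $S\subseteq K$ and $N=(K\cap U)\setminus S$. Every witness for $S$ is disjoint from $N$. If $|N|>m$, there is none, as every model omits at most $m$ atoms of $U$. If $|N|<m$, the answer set $(U\setminus N)\cup(S\cap V)$ is a witness with empty trace.

If $|N|=m$, every witness has the form $Y\cup\tau_Y(Z)$ with $Y=U\setminus N$. We claim that $Z$ is determined. If $V\subseteq K$, this follows from $\tau_Y(Z)=S\cap V$. Otherwise $|U\setminus K|=m$. All singletons of $Z$ are gaps and must meet $K$, so $Z\subseteq(K\cap U)\setminus N$. The latter set has $n-2m=z$ elements and therefore equals $Z$. So there is at most one witness, and $P_M|K$ exists.

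For $K=U\setminus W$ and $S=Z$ we have $|N|=m$. The unique witness is $W\cup Z\cup\tau_{W\cup Z}(Z)$, and its trace is $M(W,Z)$. ∎

Let $W\subseteq U$ have $m$ elements, and forget the atoms of $W$ and then those of $V$. Every intermediate set of kept atoms is covered by Lemma 2. By Lemma 1(2) and induction, every step has a correct result, so each exact operator satisfies
$$\mathsf f[P_M;W,V]\equiv P_M|(U\setminus W). \tag{1}$$
This program reveals the block $M(W,\cdot)$. If $V$ comes first, the operator does not yet know which block will be asked for.

**Theorem 2.** *With $U,V,n,m,q,\beta$ as above, let $\mathsf f$ satisfy* **(EX)** *and* **(SE)**. *There is a program $P$ over $U\cup V$ such that, among the $q$ sets $W\subseteq U$ of size $m$:*

1. *$\mathsf f[P;W,V]$ is a correct result for $\langle P,V\cup W\rangle$ for all of them;*
2. *$\mathsf f[P;V,W]$ is a correct result for $\langle P,V\cup W\rangle$ for at most $(3^n+q)/\beta$ of them.*

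*Proof.* By (1), every $P_M$ satisfies the first claim. Call $W$ *good for $M$* if $\mathsf f[P_M;V,W]\equiv P_M|(U\setminus W)$. Let $r$ be the least number of good sets of any message.

A message $M$ can be reconstructed from three items:

- the strong equivalence class of $\mathsf f[P_M;V]$, which is a program over $U$;
- the collection of good sets;
- the blocks of the remaining sets.

To recover the block of a good set $W$, take any $Q$ in the given class. By **(SE)**, $\mathsf f[Q;W]\equiv P_M|(U\setminus W)$, and Lemma 2 yields the block. Hence
$$2^{q\beta}\le 2^{3^n}\cdot2^q\cdot2^{(q-r)\beta},$$
that is, $r\le(3^n+q)/\beta$. Take $P=P_M$ for a message with $r$ good sets. ∎

**Corollary 2.** *If $|\mathcal A|\ge15$, no forgetting operator satisfies* **(EX)**, **(SE)** *and* **(OI)**.

*Proof.* Take $m=2$ and $z=6$. Then $n=10$, $t=5$, $q=45$ and $\beta=28\cdot57=1596$, so $(3^n+q)/\beta=59094/1596<38<q$. ∎

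On larger signatures, the failure becomes the rule. For $z=2m$, and so $n=4m$, we have $t\le n$, and Stirling's formula gives
$$q\beta=\frac{(4m)!}{m!\,m!\,(2m)!}\,(2^{2m}-2m-1)=\Theta(4^n/n). \tag{2}$$
For the program of Theorem 2, forgetting $V$ first then leads to the correct result for only a fraction $O(n(3/4)^n)$ of the sets $W$.

Without **(SE)**, the same construction measures what order independence costs. Say that $\mathsf f$ *identifies* two programs $Q,Q'$ over $U$ if $\mathsf f[Q;W]\equiv\mathsf f[Q';W]$ for all $W\subseteq U$. The *memory* $\mu_{\mathsf f}(U)$ is the binary logarithm of the number of classes of this equivalence relation. Under **(SE)**, it is at most $3^{|U|}$.

**Theorem 3.** *There is a constant $\gamma>0$ with the following property. If $\mathsf f$ satisfies* **(EX)** *and* **(OI)**, *$n=|U|$ is a positive multiple of $4$, and $|\mathcal A|\ge2n$, then*
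$$\gamma\,4^n/n\le\mu_{\mathsf f}(U)\le4^n .$$

*Proof.* The class of $Q$ is determined by the programs $\mathsf f[Q;W]$ up to $\equiv$. These are described by $\sum_{W\subseteq U}3^{n-|W|}=4^n$ bits.

For the lower bound, take $m=n/4$ and $z=2m$, and let $Q_M=\mathsf f[P_M;V]$. By **(OI)** and (1), $\mathsf f[Q_M;W]\equiv P_M|(U\setminus W)$ for every $W\subseteq U$ of size $m$. By Lemma 2, $\mathsf f$ does not identify $Q_M$ and $Q_{M'}$ for $M\ne M'$. So $\mu_{\mathsf f}(U)\ge q\beta$, and (2) applies. ∎

## 5 Order Independence through Syntax

We now show that **(SE)** cannot be dropped from Corollary 2, and that five atoms are needed in Corollary 1. Theorem 3 suggests how to proceed: we compute the answers to all future requests in advance, and keep them where HT-models do not see them.

**Definition 3.** A *table* over $U$ is a family $T=(T_K)_{K\subseteq U}$, where $T_K$ is a canonical program over $K$ with $\mathcal{AS}(T_K)=\mathcal{AS}(T_U)_K$. It is a table *for $P$* if $U=\mathcal A(P)$ and $T_U\equiv P$. It is *coherent* if $T_L|K=T_K$ whenever $K\subsetneq L\subseteq U$ and $T_L|K$ exists. It is *stepwise coherent* if this holds whenever, in addition, $|L\setminus K|=1$.

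**Lemma 3.** *If every program has a coherent table, then some operator satisfies* **(EX)**, **(CP)** *and* **(PI)**. *If every program has a stepwise coherent table, then some operator satisfies* **(EX)**, **(CP)** *and* **(OI)**.

*Proof.* For a table $T$ over $U$, obtain $\mathrm{enc}(T)$ from $T_U$ by adding the rule
$$U\leftarrow U\setminus K,\ \mathit{not}\,X,\ \mathit{not}\,\mathit{not}\,Y$$
for each $K\subsetneq U$ and each HT-model $\langle X,Y\rangle$ of $T_K$ with $Y\subseteq K$. If $U\ne\emptyset$, also add $U\leftarrow U,\mathit{not}\,U$. The added rules are exactly those with an atom in both head and positive body, and they are tautologies. Thus $\mathrm{enc}(T)\equiv T_U$, the set of atoms of $\mathrm{enc}(T)$ is $U$, and $T$ can be read off from $\mathrm{enc}(T)$.

Consider only tables of the assumed kind. Restricting such a table to the subsets of some $K\subseteq U$ gives a table of the same kind. If $P=\mathrm{enc}(T)$ for such a table, let $T(P)=T$. Otherwise, let $T(P)$ be a fixed table for $P$. Define $\mathsf g(P,V)$ as the encoding of the restriction of $T(P)$ to the subsets of $\mathcal A(P)\setminus V$. Then $\mathsf g$ satisfies **(CP)**, and $\mathsf g(\mathsf g(P,V),W)=\mathsf g(P,V\cup W)$.

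For coherent tables, $\mathsf g$ is exact by Proposition 1, which proves the first claim. For stepwise coherent tables, $\mathsf g$ is exact on requests with $|V|\le1$. Using $\mathsf g$ for these, and an operator from $\mathsf F_{\sf M}$ for all others, proves the second claim. ∎

It remains to fill the entries of a table for which $P|K$ does not exist. Fix $P$ and $U=\mathcal A(P)$. For $Z\subseteq K\subseteq U$, define the *core*
$$c_K(Z)=\{x\in Z\mid Z\in\mathcal{AS}(P\cup\{x\leftarrow\})_K\}.$$
For $K\subseteq L\subseteq U$, the definition gives
$$c_K(Z)=Z\cap\bigcup\{c_L(Y)\mid Y\subseteq L,\ Y\cap K=Z\}. \tag{3}$$

Call a program $Q$ over $K$ *faithful* if $\mathcal{AS}(Q\cup R)=\mathcal{AS}(P\cup R)_K$ whenever $R$ is empty or $R=\{x\leftarrow\}$ with $x\in K$. If $P|K$ exists, it is faithful. If $Q$ is faithful, then so is $Q|K'$ whenever it exists.

A set $Z$ is an answer set of $Q\cup\{x\leftarrow\}$ iff it is a model of $Q$, contains $x$, and has $x$ in all of its gaps. So $Q$ is faithful iff $\mathcal{AS}(Q)=\mathcal{AS}(P)_K$, the core of each non-model is empty, and the core of each model consists of those of its atoms that lie in all of its gaps.

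Call $Z$ *settled in $K$* if $Z\in\mathcal{AS}(P)_K$, or $|Z|\le1$, or $|Z|=2$ and $c_K(Z)=Z$. By the preceding paragraph, all faithful programs over $K$ give a settled set the same *forced treatment*:

- if $Z\in\mathcal{AS}(P)_K$, it is a model without gaps;
- otherwise, if $c_K(Z)=Z\neq\emptyset$, it is a model whose only gap is $Z$;
- otherwise, it is not a model.

We choose the gaps of unsettled sets so as to provoke Ω at the next step.

**Definition 4.** The *decoy* $E_K$ is the canonical program over $K$ that gives each settled set its forced treatment, and in which each unsettled set $Z$ is a model with the following gaps:

- if $|Z|=2$, the singletons $\{x\}\subseteq Z$ with $c_K(Z)\subseteq\{x\}$;
- if $|Z|\ge3$ is odd, only $Z$;
- if $|Z|\ge4$ is even, all two-element subsets of $Z$.

Every unsettled set has a gap, so $\mathcal{AS}(E_K)=\mathcal{AS}(P)_K$. The conditions on cores hold for all sets of size at most two. In particular, $E_K$ is faithful if $|K|\le2$.

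**Lemma 4.** *Let $x\in L\subseteq U$ and $K=L\setminus\{x\}$. If $E_L|K$ exists, then every $Z\subseteq K$ is settled in $K$ and receives its forced treatment in $E_L|K$.*

*Proof.* The only possible witnesses for $Z$ are $Z$ and $Z'=Z\cup\{x\}$. If $Z\in\mathcal{AS}(P)_K$, one of them is an answer set of $E_L$, and we are done. Otherwise neither is, and we distinguish four cases.

If $Z=\emptyset$, a witness would have no gaps, so there is none, as required.

If $Z=\{y\}$, then $Y\in\{Z,Z'\}$ is a witness iff it is a model with $y$ in all of its gaps, that is, iff $y\in c_L(Y)$. By (3), there is a witness iff $c_K(Z)=Z$. Its trace is then $\{Z\}$, as required.

If $|Z|=2$, then $Z'$ is a witness with trace $\{Z\}$. If $Z$ were unsettled in $L$, it would be a witness whose trace is a non-empty family of singletons, and there would be no least trace. So $c_L(Z)=Z$. Then $c_K(Z)=Z$ by (3), and both traces are $\{Z\}$, as required.

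If $|Z|\ge3$, both $Z$ and $Z'$ are witnesses, because their gaps have at least two elements. One trace is $\{Z\}$, and the other is a non-empty family of sets of size at most two. These are incomparable, so this case does not occur. ∎

**Theorem 4.** *On every finite signature, some forgetting operator satisfies* **(EX)**, **(CP)** *and* **(OI)**.

*Proof.* Given $P$, let $T_K=P|K$ if this exists, and $T_K=E_K$ otherwise. This is a table for $P$. Suppose that $K\subsetneq L$, $|L\setminus K|=1$ and $T_L|K$ exists. If $P|L$ exists, then $T_L|K=P|K=T_K$ by Lemma 1(2). Otherwise, Lemma 4 shows that all subsets of $K$ are settled and receive their forced treatment in $T_L|K$. They also do in $T_K$, which is either faithful or the decoy. So $T$ is stepwise coherent, and Lemma 3 applies. ∎

A small modification of the decoys gives fully coherent tables on up to four atoms.

**Theorem 5.** *There is a forgetting operator satisfying* **(EX)** *and* **(PI)** *iff $|\mathcal A|\le4$. In that case, it can be chosen to satisfy* **(CP)** *as well.*

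*Proof.* By Corollary 1 and Lemma 3, it suffices to give a coherent table for each $P$ with $|U|\le4$. Let $T_L=P|L$ whenever this exists, which includes the cases $|L|\le1$ and $L=U$. Otherwise, let $T_L=E_L$, except if $|L|=3$ and $L\notin\mathcal{AS}(P)_L$. In that case, put $H=c_L(L)$ and modify $E_L$ as follows.

- If $H=\emptyset$, then $L$ is not a model. Otherwise, its gaps are all $D$ with $H\subseteq D\subseteq L$.
- Each two-element set $Z\subseteq L$ with $H\cap Z\subseteq c_L(Z)$ is treated as in $T_Z$. That is, it is a model iff it is one of $T_Z$, and it has the same gaps.

All entries over at most two atoms are faithful. For a set $Z$ as in the second item, (3) gives $c_Z(Z)=c_L(Z)\cup(H\cap Z)=c_L(Z)$. Moreover, $Z\in\mathcal{AS}(P)_Z$ iff $Z\in\mathcal{AS}(P)_L$. So the modified entries are faithful. The unmodified decoys over three atoms are faithful too, because there $L$ is an answer set.

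Now let $K\subsetneq L$ and suppose that $T_L|K$ exists. If $P|L$ exists, Lemma 1(2) gives $T_L|K=T_K$. Otherwise $|L|\le3$. Both $T_L|K$ and $T_K$ are faithful, so they agree on settled sets. It remains to consider an unsettled $Z=K$, where $|K|=2$ and $|L|=3$. Then $L\notin\mathcal{AS}(P)_L$, so $T_L$ is a modified entry. The possible witnesses for $Z$ are $Z$ and $L$.

If $H\cap Z=\emptyset$, then $L$ is not a witness, since it is not a model or has the gap $H$. So $T_L|K$ treats $Z$ as $T_L$ does, which is as $T_K$ does.

If $\emptyset\neq H\cap Z\subseteq c_L(Z)$, then $Z$ is a model all of whose gaps contain $H\cap Z$. The trace of $L$ consists of all subsets of $Z$ that contain $H\cap Z$. So the trace of $Z$ is the least one, and again $T_L|K$ treats $Z$ as $T_K$ does.

Finally, suppose there is some $y\in(H\cap Z)\setminus c_L(Z)$. Then the trace of $Z$ consists of singletons and has the member $Z\setminus\{y\}$. The trace of $L$ has the member $Z$, but not $Z\setminus\{y\}$. The two are incomparable, contrary to the existence of $T_L|K$. ∎

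## 6 Concluding Remarks

We asked whether the freedom left by criterion Ω can make exact forgetting independent of the order of requests. The answers, for total operators on extended programs, are as follows.

| Required besides **(EX)** | Is there an operator? |
|---|---|
| **(PI)** | iff there are at most 4 atoms |
| **(OI)** and **(SE)** | not if there are at least 15 atoms |
| **(OI)** and **(CP)** | always |

So the dependence on order of $\mathsf F_{\sf SP}$ and $\mathsf F_{\sf M}$ is not caused by their choice of intersection or union. On large enough signatures, it is shared by every exact class whose results are determined by the HT-models of the input. The operator of Theorem 4 marks the boundary and is hardly a tool for erasing data. Indeed, the proof of Theorem 3 shows that, after *any* exact and order-independent operator has forgotten the atoms of $V$ from $P_M$ one by one, the whole message $M$ can still be recovered from the result.

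The negative results depend on comparing outcomes by strong equivalence. If only answer sets are compared, $\mathsf F_{\sf M}$ is independent of order and grouping, by **(CP)**. Similarly, one may return the correct result when it exists and a uniformly persistent one (Gonçalves et al. 2019) otherwise. This operator is exact, and it is independent of order and grouping as long as only facts are added afterwards.

We do not know whether fifteen is the least possible number in Corollary 2. It would also be interesting to identify natural classes of programs, beyond Horn programs, on which **(EX)**, **(SE)** and **(PI)** can be had together.

## References

Aguado, F., Cabalar, P., Fandinno, J., Pearce, D., Pérez, G., and Vidal, C. 2019. Forgetting auxiliary atoms in forks. *Artificial Intelligence* 275.

Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming* 7, 6.

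Gonçalves, R., Janhunen, T., Knorr, M., Leite, J., and Woltran, S. 2019. Forgetting in modular answer set programming. In *Proc. AAAI*.

Gonçalves, R., Knorr, M., and Leite, J. 2016. You can't always forget what you want: on the limits of forgetting in answer set programming. In *Proc. ECAI*.

Gonçalves, R., Knorr, M., and Leite, J. 2017a. Iterative variable elimination in ASP. In *Proc. EPIA*.

Gonçalves, R., Knorr, M., and Leite, J. 2023. Forgetting in answer set programming – a survey. *Theory and Practice of Logic Programming* 23, 1.

Gonçalves, R., Knorr, M., Leite, J., and Woltran, S. 2017b. When you must forget: beyond strong persistence when forgetting in answer set programming. *Theory and Practice of Logic Programming* 17, 5–6. arXiv:1707.05152.

Knorr, M. and Alferes, J. J. 2014. Preserving strong equivalence while forgetting. In *Proc. JELIA*.

Leone, N., Rullo, P., and Scarcello, F. 1997. Disjunctive stable models: unfounded sets, fixpoint semantics, and computation. *Information and Computation* 135, 2.

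Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2, 4.
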